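# Averaged Contracts for Probabilistic Surrogates: Completeness on Finite Interfaces and Second-Order Error under Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proxy theorem of Schön, Haesaert and Soudjani replaces a complex environment by a small simulator, provided that an adversary can reproduce the next step of every hidden state. We prove a proxy theorem under a strictly weaker assumption, which compares distributions over hidden states and allows a loss $\eta$ per step. For finite interfaces and closed convex ambiguity sets, the assumption is also necessary for the resulting guarantee, with the same loss. On general Borel spaces it holds with $\eta=\lambda\kappa/(\kappa+\gamma)$, where $\kappa$ and $\lambda$ are the defects of the two classical lumpability conditions and $\gamma$ measures mixing. This expression is optimal among adversary-free simulators on the visible space as $\lambda\to0$. For autonomous, uniformly mixing hidden variables with independent noise, it lowers the error per step from order $\kappa$ to order $\kappa^2$.

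## 1 Introduction

An autonomous agent must be certified together with its environment. Most state variables of that environment are neither measured by the agent nor mentioned in its specification, yet each of them multiplies the size of a grid-based abstraction. Scalable certification therefore depends on removing them at a small, provable cost.

Schön, Haesaert and Soudjani [1] remove them through a contract. Their assumption, *behavioral inclusion* (BI), asks that the visible next-step law of every environment state be available to the adversary of a simulator $\mathbf S$. Their main result [1, Theorem 1] states that a sub-simulation relation established against $\mathbf S$ then holds against the environment $\mathbf E$, with unchanged errors $(\varepsilon,\delta)$.

This lets the adversary choose the hidden state anew at every step. A fluctuating disturbance is treated as though it could stay at its worst value forever, and an unbounded one needs an unbounded adversary. We ask how far the assumption can be weakened, and how much is gained by doing so.

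**Contributions.**

1. We introduce *averaged behavioral inclusion* (ABI) and prove a proxy theorem for it on standard Borel spaces (Theorem 1). It contains the theorem of [1]. It also provides one controller that works for all environments satisfying the assumption.
2. We prove the converse for finite interfaces and closed convex ambiguity sets (Theorem 2). The guarantee holds for all agents with given losses exactly when ABI holds with those losses.
3. We derive ABI from one-step quantities, with a loss that is a *product* of two defects (Theorem 3). The loss is quadratic in the influence of autonomous mixing variables (Corollary 1). The product bound is asymptotically optimal for adversary-free simulators (Proposition 1), and ABI can give exponentially smaller proxies than any sub-simulation relation with the concrete system (Proposition 2).
4. For a vehicle with a correlated Gaussian disturbance, removing the disturbance costs less than $0.064\%$ per step. Truncating it and matching states with a nominal model costs more than $4.1\%$.

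Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 defines the relations, and Section 5 states the contract and its converse. Section 6 shows how to establish the assumption, Section 7 treats the vehicle, and Section 8 concludes. Proofs are in the appendices.

## 2 Related Work

Approximate simulation relations for general Markov decision processes, and robust dynamic programming over them, are developed in [2,3]. Adversaries enter these relations in [4], in [1], and in the probabilistic alternating simulations of [5,6]. Saharsh et al. [7] compose approximate alternating bisimulations. Between stochastic models, all these relations match individual states. For finite probabilistic automata, [8] gives a complete assume-guarantee rule for strong simulation, and [9] treats compositional reasoning under uncertainty.

Relating a state to a distribution is an established idea. Probabilistic forward simulations characterize the trace distribution precongruence [10], and approximate distribution-based bisimulations appear in [11]. Theorem 2 is in the spirit of [10], but concerns synchronous feedback and an exact loss per step. Our test distance is the distinguishing advantage of random systems, whose description through common parts [12] suggested part of Appendix B. That appendix also uses the sequence form of games [13].

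A function of a Markov chain is Markov under strong lumpability [14], which BI generalizes. For suitable initial laws, it is also Markov under the intertwining condition of Rogers and Pitman [15]. Approximate versions of the first condition bound trace distances [16], and approximate versions of the second bound transient distributions [17]; see also [18]. The bounds of [16,17] are each of first order in one defect. A product structure is familiar from the memory term of the Mori–Zwanzig formalism [19], and our telescoping argument is standard in Markov chain perturbation theory [20]. Theorem 3 gives a product bound with an asymptotically optimal constant, for whole closed-loop paths.

Approximate information states [21] and approximate influence-based abstractions [22] bound value losses by prediction errors conditional on histories. The hypotheses of Theorem 3 involve only the one-step kernel.

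## 3 Preliminaries and Problem Statement

**Notation.** Spaces are standard Borel. Maps, relations and system kernels are Borel, while controllers and tests may be universally measurable. We write $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$ and $[r]_+=\max(r,0)$. The Dirac measure at $x$ is $\delta_x$, and $P_\#\nu$ is the image of $\nu$ under $P$. For a kernel $\Lambda$, we put $\nu\Lambda=\int\Lambda(c)\,\nu(dc)$.

### 3.1 Game Setup

The *interface* consists of a space $Z$ of visible values and a space $O$ of inputs to the environment. An *environment* $\mathbf E=(X,\mathbf t,P)$ has a transition kernel $\mathbf t(x,o)=\mathbf t_o(x)$ on $X$ and a map $P:X\to Z$. Its initial law $\mu$ is concentrated on a fiber $P^{-1}(z_0)$.

An *agent* $\mathbf A$ has a state $a$, an initial state $a_0$, a control input $u$ and a kernel $\mathbf t^{\mathbf A}(a,z,u)$. It sends $o=g(a,z)$ to the environment. In $\mathbf A\times\mathbf E$, the two components move independently given the current states and input. The *visible state* is $w=(a,z)$ with $z=P(x)$, and the output is $h(w)$ in a metric space $(Y,d_Y)$. A *controller* $\mathbf C$ draws $u_t$ given the visible history $H_t=(w_0,u_0,\dots,w_t)$.

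*Running example.* A vehicle has visible velocity $v$ and position $s$, and a hidden disturbance $\xi$. Their successors are drawn independently:

$$
v_+\sim\mathcal N(\theta v+\xi,\,0.2),\qquad s_+\sim\mathcal N(s+0.5v,\,0.1),\qquad \xi_+\sim\mathcal N(\xi/2,\,3\varsigma^2/4). \tag{1}
$$

The longitudinal parameters, including $\theta\in[0.79,0.81]$, are taken from [1]. We set $\varsigma=0.02$.

### 3.2 Simulated Environments

A *simulator* $\mathbf S(\mathfrak N)$ is a family of kernels $\mathbf s_{\mathfrak n}(z,o)$ on $Z$, indexed by a nonempty set of adversaries $\mathfrak n\in\mathfrak N$. The setting of [1] has $g(a,z)=a$, with its observation map absorbed into $\mathbf s_{\mathfrak n}$.

A *proxy* $\widehat{\mathbf M}$ has states $\hat x$, an initial state $\hat x_0$, inputs $\hat u$, kernels $\hat{\mathbf t}_{\hat{\mathfrak n}}(\hat x,\hat u)$ and an output map $\hat h$ into $Y$. Examples are the reduced system $\mathbf A_r\times\mathbf S$ of [1] and its finite abstractions.

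### 3.3 Temporal Logic Specifications

A co-safe LTL formula $\psi$ is represented by a deterministic finite automaton with initial state $q_0$ and an absorbing accepting state $q_f$. Its transition map $\Delta(q,y)$ reads outputs through a Borel labeling. Put $\Delta_\varepsilon(q,\hat x)=\{\Delta(q,y):d_Y(y,\hat h(\hat x))\le\varepsilon\}$.

Let $\ell(\hat x)\ge0$ be a loss. An *$\ell$-certificate* consists of Borel functions $W_0,\dots,W_T$ with values in $[0,1]$ and Borel policies $\hat u_1,\dots,\hat u_T$. For all $\hat x,q$ and every $q'\in\Delta_\varepsilon(q,\hat x)\setminus\{q_f\}$, they must satisfy $W_0(\hat x,q)=0$ and

$$
W_k(\hat x,q)\le\Big[\inf_{\hat{\mathfrak n}}\int W_{k-1}(\cdot,q')\,d\hat{\mathbf t}_{\hat{\mathfrak n}}\big(\hat x,\hat u_k(\hat x,q')\big)-\ell(\hat x)\Big]_+ . \tag{2}
$$

The *value* of the certificate is $W_T(\hat x_0,q_0)$. On a finite proxy, robust value iteration as in [3] computes certificates. Since $T$ is arbitrary, this covers unbounded specifications.

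### 3.4 Problem Formulation

**Problem 1.** Characterize the pairs $(\mathbf E,\mathbf S)$ for which certificates computed through $\mathbf S$, with a given loss, are valid in $\mathbf E$ for every agent. Bound the loss from one-step properties of $\mathbf E$.

## 4 System Interrelations

### 4.1 Averaged Behavioral Inclusion

**Definition 1 (BI [1]).** We write $\mathbf E\sqsubseteq\mathbf S(\mathfrak N)$ if for all $x,o$ there is $\mathfrak n\in\mathfrak N$ with $P_\#\mathbf t(x,o)=\mathbf s_{\mathfrak n}(P(x),o)$.

A *test* first observes the initial visible value. At each step it either stops, accepting or rejecting, or chooses an input and observes the next visible value. It may randomize and keep an internal state, and it stops within a fixed finite horizon. Its *acceptance function* maps an initial environment state to the probability of acceptance.

Let $d(\mathbf E,\mu;\mathbf E',\mu')$ be the supremum, over tests, of the absolute difference between the acceptance probabilities in two initialized environments. When $\mathbf E'=\mathbf E$, we write $d_{\mathbf E}(\mu,\mu')$.

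**Definition 2 (ABI).** Let $\eta_0\ge0$ and let $\eta:Z\times O\to[0,\infty)$ be Borel. We write $(\mathbf E,\mu)\sqsubseteq_{\eta_0,\eta}\mathbf S(\mathfrak N)$ if there are

- an environment $\mathbf K=(C,\mathbf k,p)\sqsubseteq\mathbf S(\mathfrak N)$, the *context system*, with an initial state $c_0\in p^{-1}(z_0)$,
- a *reference environment* $\bar{\mathbf E}=(\bar X,\bar{\mathbf t},\bar P)$, and
- a kernel $\Lambda$ from $C$ to $\bar X$, with $\Lambda(c)$ concentrated on $\bar P^{-1}(p(c))$,

such that, for all $c$ and $o$,

$$
d\big(\mathbf E,\mu;\bar{\mathbf E},\Lambda(c_0)\big)\le\eta_0,\qquad
d_{\bar{\mathbf E}}\big(\Lambda(c)\bar{\mathbf t}_o,\ \mathbf k(c,o)\Lambda\big)\le\eta(p(c),o). \tag{3}
$$

A context $c$ stands for a distribution $\Lambda(c)$ over hidden states. The second inequality compares lifting and then moving with moving and then lifting. It charges only for the part of the difference that a test can detect. In our applications $\bar{\mathbf E}=\mathbf E$; other reference environments are used only for the converse.

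BI implies ABI with $\eta_0=\eta=0$ from every initial state: take $\mathbf K=\bar{\mathbf E}=\mathbf E$ and $\Lambda(x)=\delta_x$.

### 4.2 Stochastic Simulation Relation

**Definition 3 (Sub-simulation relation, after [1]).** Let $\mathbf M$ have states $w$, kernels $\mathbf t_{\mathfrak n}(w,u)$ and output map $h$. We write $\widehat{\mathbf M}\preceq^\delta_\varepsilon\mathbf M$ if there are a relation $\mathcal R$ containing the pair of initial states and an interface kernel $\mathbf i(\hat x,w,\hat u)$ such that, for all $(\hat x,w)\in\mathcal R$:

- (a) $d_Y(\hat h(\hat x),h(w))\le\varepsilon$.
- (b) For all $\hat u,\mathfrak n$ there are $\hat{\mathfrak n}$ and a measure $\mathbf v$ on $\mathcal R$, of mass at least $1-\delta$, whose marginals are dominated by $\hat{\mathbf t}_{\hat{\mathfrak n}}(\hat x,\hat u)$ and $\int\mathbf t_{\mathfrak n}(w,u)\,\mathbf i(du\mid\hat x,w,\hat u)$.

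As in the proof in [1], the relation and the interface kernel are common to all adversaries. We require the couplings $\mathbf v$ to exist only pointwise, because our controller never evaluates them.

## 5 Assume-Guarantee Contracts

**Theorem 1 (Averaged proxy).** Suppose that $(\mathbf E,\mu)\sqsubseteq_{\eta_0,\eta}\mathbf S(\mathfrak N)$ with context system $\mathbf K$, and that $\widehat{\mathbf M}\preceq^\delta_\varepsilon\mathbf A\times\mathbf S(\mathfrak N)$ via $\mathcal R$ and $\mathbf i$.

**(i)** We have $\widehat{\mathbf M}\preceq^\delta_\varepsilon\mathbf A\times\mathbf K$.

**(ii)** For every controller, every bounded stopping time $\sigma$ of the visible history, and every event $B$ determined by $H_\sigma$,

$$
\big|\mathbb P_{\mathbf A\times\mathbf E}(B)-\mathbb P_{\mathbf A\times\mathbf K}(B)\big|\le\eta_0+\mathbb E_{\mathbf A\times\mathbf K}\sum_{t<\sigma}\eta(z_t,o_t).
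$$

**(iii)** Let $\ell(\hat x)\ge\delta+\eta(z,g(a,z))$ whenever $(\hat x,(a,z))\in\mathcal R$. For every $\ell$-certificate for $\psi$ and every $\zeta>0$, there is a controller $\mathbf C$ with

$$
\mathbb P\big((\mathbf C\times\mathbf A)\times\mathbf E\vDash\psi\big)\ge W_T(\hat x_0,q_0)-\eta_0-\zeta .
$$

The controller does not depend on $\mathbf E$, on $\mu$, or on the witnesses of the inclusion.

Under BI we may take $\mathbf K=\mathbf E$. With $\widehat{\mathbf M}=\mathbf A_r\times\mathbf S$, part (i) is then [1, Theorem 1]. In general, synthesis on the proxy changes only in that $\eta$ is added to $\delta$.

On finite interfaces, the assumption cannot be weakened further.

**Theorem 2 (Completeness).** Let $Z$ and $O$ be finite, and let every set $\mathcal T(z,o)=\{\mathbf s_{\mathfrak n}(z,o):\mathfrak n\in\mathfrak N\}$ be closed and convex. For any $(\mathbf E,\mu)$, $\eta_0$ and $\eta$, the following are equivalent.

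**(a)** $(\mathbf E,\mu)\sqsubseteq_{\eta_0,\eta}\mathbf S(\mathfrak N)$.

**(b)** For every finite agent without control input and every reachability specification $\psi$, each certificate on $\widehat{\mathbf M}=\mathbf A\times\mathbf S(\mathfrak N)$, with $\varepsilon=0$ and $\ell(a,z)=\eta(z,g(a,z))$, satisfies

$$\mathbb P(\mathbf A\times\mathbf E\vDash\psi)\ge W_T(\hat x_0,q_0)-\eta_0 .$$

Hence, in this setting, every assumption that yields Theorem 1(iii) for all agents implies ABI with the same losses.

*Remark 1 (Scope).* The hidden state space in Theorem 2 is arbitrary. Replacing $\mathcal T(z,o)$ by its closed convex hull does not change the certificates in (b). The proof uses histories as contexts, so it gives a characterization and not a decision procedure.

## 6 Bridging the Gap

### 6.1 Averaging Hidden Variables

Factor $P=p\circ\Pi$ with $\Pi:X\to C$. The variables removed by $\Pi$ will be averaged, and those removed by $p$ are left to the adversary. Choose a kernel $\Lambda$ with $\Lambda(c)$ concentrated on $\Pi^{-1}(c)$, and set

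$$
\mathbf k(c,o)=\Pi_\#\big(\Lambda(c)\mathbf t_o\big).
$$

Let $\mathbf S(\mathfrak N)$ be any simulator with $(C,\mathbf k,p)\sqsubseteq\mathbf S(\mathfrak N)$. If $\Pi=P$, the single kernel $\mathbf k$ is such a simulator. Assume that $\mu$ is concentrated on a fiber $\Pi^{-1}(c_0)$.

**Theorem 3 (Product bound).** Let $\kappa,\gamma,\lambda\ge0$ with $\kappa+\gamma>0$. Suppose that for all $c,o$ and all $x,x'$ with $\Pi(x)=\Pi(x')$,

$$
\begin{aligned}
\|\Pi_\#\mathbf t_o(x)-\Pi_\#\mathbf t_o(x')\|&\le\kappa,\\
\|\mathbf t_o(x)-\mathbf t_o(x')\|&\le1-\gamma,\\
\|\Lambda(c)\mathbf t_o-\mathbf k(c,o)\Lambda\|&\le\lambda .
\end{aligned}
$$

Then $(\mathbf E,\mu)\sqsubseteq_{\eta_0,\eta}\mathbf S(\mathfrak N)$ with

$$
\eta=\frac{\lambda\kappa}{\kappa+\gamma},\qquad \eta_0=\frac{\kappa}{\kappa+\gamma}\,\|\mu-\Lambda(c_0)\| .
$$

Here $\kappa$ is the defect of strong lumpability and $\lambda$ is the defect of intertwining. The loss $\eta$ vanishes if either does. Often $\lambda$ is itself of order $\kappa$.

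**Corollary 1 (Second-order error).** Let $X=C\times\Xi$, with $\Pi$ the projection onto $C$. Suppose that $\mathbf t((c,\xi),o)=F_\xi\otimes G_\xi$, where the laws $F_\xi$ on $C$ and $G_\xi$ on $\Xi$ may depend on $(c,o)$. Let $\Lambda(c)=\delta_c\otimes\pi$ and $\mu=\Lambda(c_0)$, and write $\pi G=\int G_\xi\,\pi(d\xi)$. Let $0\le\rho<1$. In both cases below, the bounds are assumed for all $c,o,\xi,\xi'$, and ABI holds with $\eta_0=0$.

**(a)** If $\|F_\xi-F_{\xi'}\|\le\kappa\le1$, $\|G_\xi-G_{\xi'}\|\le\rho$ and $\|\pi G-\pi\|\le\alpha$, one may take

$$\eta=\frac{\kappa(\alpha+\rho\kappa)}{1-\rho+\rho\kappa}.$$

**(b)** Let $(\Xi,d_\Xi)$ be Polish with 1-Wasserstein distance $\mathcal W$, and let $M=\iint d_\Xi^2\,d\pi\,d\pi<\infty$. If $\|F_\xi-F_{\xi'}\|\le L\,d_\Xi(\xi,\xi')$, $\mathcal W(G_\xi,G_{\xi'})\le\rho\,d_\Xi(\xi,\xi')$ and $\mathcal W(\pi G,\pi)\le\alpha$, one may take

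$$\eta=\frac{L(\alpha+\rho LM)}{1-\rho}.$$

For an autonomous hidden chain with invariant law $\pi$, we have $\alpha=0$, and (a) gives $\eta\le\rho\kappa^2/(1-\rho)$.

For comparison, let $\Pi=P$ and let $\kappa$ be the smallest admissible constant. A sub-simulation relation that matches each $x$ with the state $P(x)$ of an adversary-free model needs $\delta\ge\kappa/2$, by the triangle inequality. Averaging therefore improves the order of the error.

### 6.2 Optimality and Separation

The first part of the next result shows that the constant in Theorem 3 is exact as $\lambda\to0$. The second shows that keeping the adversary of [1] does not recover the gain.

**Proposition 1 (Optimality).** Fix $\kappa,\gamma>0$ with $\kappa+\gamma\le1$. There are environments $\mathbf E_\lambda$, $0<\lambda\le\gamma$, that satisfy the hypotheses of Theorem 3 with $\Pi=P$ and $\mu=\Lambda(z_0)$ and have the following properties.

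**(a)** If $(\mathbf E_\lambda,\mu)\sqsubseteq_{0,\eta_\lambda}\mathbf S_\lambda$ for constants $\eta_\lambda$ and adversary-free simulators $\mathbf S_\lambda$ on $Z$, then $\liminf_{\lambda\to0}\eta_\lambda/\lambda\ge\kappa/(\kappa+\gamma)$.

**(b)** For every $T\ge1$ there are an agent and a specification for which Theorems 1 and 3 certify at least $1-T\lambda\kappa/(\kappa+\gamma)$. Every certificate obtained through BI with the same map $P$ has value at most $(1-\kappa)^T$.

Choosing another map or relation does not close the gap in general, unless the proxy becomes exponentially large.

**Proposition 2 (Separation).** For every $m\ge1$ there is an input-free environment $\mathbf E$ with $2^m+1$ states and output $z\in\{0,1\}$ such that:

- ABI holds with $\eta_0=\eta=0$ for a two-state simulator without adversary.
- If $\widehat{\mathbf M}$ has $N$ states and $\widehat{\mathbf M}\preceq_\varepsilon^\delta\mathbf E$ with $\delta<1$, then some co-safe specification has probability at least $1-N2^{-m}$, while all its $\delta$-certificates on $\widehat{\mathbf M}$ have value $0$.

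The example is a shift register, a classical instance of the gap between weak and strong lumpability.

## 7 Case Study

We compute the cost of removing $\xi$ from (1). Parameter uncertainty and discretization are handled afterwards in either approach and are excluded from the comparison.

**Averaged contract.** Let $\xi_0$ have the invariant law $\pi=\mathcal N(0,\varsigma^2)$. The simulator is the linear system in $(v,s)$ with velocity noise variance $0.2+\varsigma^2$ and adversary $\theta$. Corollary 1(b) applies with $\rho=1/2$, $\alpha=0$ and $M=2\varsigma^2$. For $L$ we may take the maximal density of $\mathcal N(0,0.2)$, so $L^2<0.796$. Hence

$$
\eta=2L^2\varsigma^2<6.4\times10^{-4}.
$$

No noise is truncated.

**State-by-state matching.** Exact BI requires an adversary that can shift $v$ by any real number. Suppose instead that we match every state with $|\xi|\le r$ to its visible part in a nominal model. Let $\Phi$ be the standard normal distribution function. Comparing $\xi=r$ with $\xi=-r$ gives

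$$\delta\ge\Phi(r/\sqrt{0.2})-1/2 .$$

The probability of leaving the region from $\xi=r$ gives

$$\delta\ge\Phi\big(-r/(\sqrt3\,\varsigma)\big).$$

The first bound increases with $r$ and the second decreases. Both exceed $0.041$ at $r=0.06$, so $\delta>0.041$ for every $r$. Over twenty steps, the losses in (2) add up to less than $1.3\%$ with averaging and to more than $82\%$ with this matching.

These figures concern (1). We make no numerical claim for the intersection model of [1], whose hidden yaw angle is an integrator.

## 8 Conclusion

The proxy theorem remains valid when behavioral inclusion holds only on average and up to a detectable error. For finite interfaces and closed convex ambiguity sets, this is exactly the assumption that the guarantee requires. Under mixing, its loss is a product of two lumpability defects. We leave open whether the converse extends to uncountable interfaces.

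## References

1. O. Schön, S. Haesaert, S. Soudjani. Formal control for uncertain systems via contract-based probabilistic surrogates. arXiv:2506.16971, 2025.
2. S. Haesaert, S. Soudjani, A. Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. SIAM J. Control Optim., 2017.
3. S. Haesaert, S. Soudjani. Robust dynamic programming for temporal logic control of stochastic systems. IEEE Trans. Autom. Control, 2021.
4. B. Zhong, A. Lavaei, M. Zamani, M. Caccamo. Automata-based controller synthesis for stochastic systems: a game framework via approximate probabilistic relations. Automatica, 2023.
5. T. Badings, A. Abate. Probabilistic alternating simulations for policy synthesis in uncertain stochastic dynamical systems. arXiv:2508.05062, 2025.
6. A. Riccardi, T. Badings, L. Laurenti, A. Abate, B. De Schutter. Temporal logic control of nonlinear stochastic systems with online performance optimization. arXiv:2604.01372, 2026.
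7. S. Saharsh, S. Belamfedel Alaoui, A. Swikir, P. Jagtap, A. Saoud. Compositional approximately bisimilar abstractions of stochastic interconnected systems. arXiv:2610.34895, 2026.
8. A. Komuravelli, C. Păsăreanu, E. Clarke. Assume-guarantee abstraction refinement for probabilistic systems. CAV, 2012.
9. H. Mertens, T. Quatmann, J.-P. Katoen. Compositional reasoning for probabilistic automata with uncertainty. arXiv:2603.29550, 2026.
10. N. Lynch, R. Segala, F. Vaandrager. Observing branching structure through probabilistic contexts. SIAM J. Comput., 2007.
11. Y. Feng, L. Zhang. When equivalence and bisimulation join forces in probabilistic automata. FM, 2014.
12. D. Lanzenberger, U. Maurer. Coupling of random systems. TCC, 2020.
13. B. von Stengel. Efficient computation of behavior strategies. Games Econ. Behav., 1996.
14. J. Kemeny, J. Snell. *Finite Markov Chains*. Van Nostrand, 1960.
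15. L. C. G. Rogers, J. Pitman. Markov functions. Ann. Probab., 1981.
16. G. Bian, A. Abate. On the relationship between bisimulation and trace equivalence in an approximate probabilistic context. FoSSaCS, 2017.
17. F. Michel, M. Siegle. Formal error bounds for the state space reduction of Markov chains. arXiv:2403.07618, 2024.
18. From aggregation to approximate algebraic reductions of finite Markov chains. arXiv:2612.48136.
19. R. Zwanzig. Memory effects in irreversible thermodynamics. Phys. Rev., 1961.
20. D. Rudolf, N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. Bernoulli, 2018.
21. J. Subramanian, A. Sinha, R. Seraj, A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. JMLR, 2022.
22. E. Congeduti, A. Mey, F. Oliehoek. Loss bounds for approximate influence-based abstraction. AAMAS, 2021.
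23. D. Bertsekas, S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

## Appendix A. Proof of Theorem 1

**Part (i).** This step follows [1]. Relate $\hat x$ to $(a,c)$ when $(\hat x,(a,p(c)))\in\mathcal R$, and use the same interface kernel. The conditions on initial states and outputs are inherited.

Fix a related pair and $\hat u$, and put $o=g(a,p(c))$. Choose $\mathfrak n$ with $p_\#\mathbf k(c,o)=\mathbf s_{\mathfrak n}(p(c),o)$, and take the corresponding $\hat{\mathfrak n}$ and $\mathbf v$. Extend $\mathbf v(d\hat x_+,da_+,dz_+)$ by drawing $c_+$ from the conditional law of $\mathbf k(c,o)$ given $p(c_+)=z_+$.

The $z_+$-marginal of $\mathbf v$ is dominated by $p_\#\mathbf k(c,o)$, so the extension is carried by the new relation. Its mass and first marginal are unchanged. The same operation turns the successor law of $\mathbf A\times\mathbf S$ into that of $\mathbf A\times\mathbf K$, so domination of the second marginal is preserved.

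**Part (ii).** Let $f_t(H,\bar x)$ be the probability of $B$ when the closed loop continues in $\bar{\mathbf E}$ from the history $H$ and a state $\bar x$ consistent with its last visible value. Along a run of $\mathbf A\times\mathbf K$, define

$$
\Gamma_t=\int f_t(H_t,\bar x)\,\Lambda(d\bar x\mid c_t).
$$

Then $\Gamma_\sigma=\mathbf 1_B$. The agent, the controller, $\sigma$ and $B$ together form a test. Hence $|\mathbb P_{\mathbf A\times\mathbf E}(B)-\Gamma_0|\le\eta_0$ by (3).

Condition on $H_t$ and $c_0,\dots,c_t$, with $t<\sigma$. For fixed $(u_t,a_{t+1})$, the function

$$
\varphi(\bar x_+)=f_{t+1}\big((H_t,u_t,(a_{t+1},\bar P(\bar x_+))),\bar x_+\big)
$$

is the acceptance function of a test. By the Markov property, $\Gamma_t$ is the average of $\int\varphi\,d(\Lambda(c_t)\bar{\mathbf t}_{o_t})$ over $(u_t,a_{t+1})$. Since $\Lambda(c_+)$ is concentrated on $\bar P^{-1}(p(c_+))$, the conditional mean of $\Gamma_{t+1}$ is the same average of $\int\varphi\,d(\mathbf k(c_t,o_t)\Lambda)$.

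By (3), these two quantities differ by at most $\eta(z_t,o_t)$. Summing over $t<\sigma$ and taking expectations proves (ii).

**Part (iii).** Put $\zeta'=\zeta/(T+1)$ and

$$
U_k(w,q)=\sup\{W_k(\hat x,q):(\hat x,w)\in\mathcal R\},\qquad\sup\emptyset=0 .
$$

The supremum of a bounded Borel function over the sections of a Borel set is universally measurable. On the nonempty sections, it has a universally measurable $\zeta'$-optimal selector [23, Propositions 7.47 and 7.50].

Let $q_{t+1}=\Delta(q_t,h(w_t))$ and $V_t=U_{T-t}(w_t,q_t)$. By Definition 3(a), $q_{t+1}\in\Delta_\varepsilon(q_t,\hat x)$ for every $\hat x$ related to $w_t$. Let $\sigma$ be the first $t$ at which $q_{t+1}=q_f$ or $V_t\le\zeta'$. The condition on $W_0$ gives $\sigma\le T$. With $B=\{q_{\sigma+1}=q_f\}$, we have $V_\sigma\le\mathbf 1_B+\zeta'$.

For $t<\sigma$ and $k=T-t$, the controller selects $\hat x$ related to $w_t$ with

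$$W_k(\hat x,q_t)\ge V_t-\zeta'>0 .$$

It sets $\hat u=\hat u_k(\hat x,q_{t+1})$ and draws $u_t$ from $\mathbf i(\hat x,w_t,\hat u)$. From time $\sigma$ on, it uses a fixed input. This construction does not involve the environment.

Run this controller on $\mathbf A\times\mathbf K$ and condition on the past, including the contexts. The law of $w_{t+1}$ is that of $\mathbf A\times\mathbf S$ for some $\mathfrak n$. With $\hat{\mathfrak n}$ and $\mathbf v$ from Definition 3(b),

$$
\begin{aligned}
\mathbb E[V_{t+1}\mid\text{past}]
&\ge\int W_{k-1}(\hat x_+,q_{t+1})\,d\mathbf v\\
&\ge\int W_{k-1}(\cdot,q_{t+1})\,d\hat{\mathbf t}_{\hat{\mathfrak n}}(\hat x,\hat u)-\delta\\
&\ge W_k(\hat x,q_t)+\ell(\hat x)-\delta\\
&\ge V_t-\zeta'+\eta(z_t,o_t).
\end{aligned}
$$

The third inequality uses (2) and $W_k(\hat x,q_t)>0$. Summing over $t<\sigma$ yields

$$
\mathbb P_{\mathbf A\times\mathbf K}(B)\ge W_T(\hat x_0,q_0)-\zeta+\mathbb E_{\mathbf A\times\mathbf K}\sum_{t<\sigma}\eta(z_t,o_t).
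$$

The event $B$ implies $\psi$, so (ii) completes the proof. ∎

## Appendix B. Proof of Theorem 2

Theorem 1(iii), with the identity relation and $\zeta\to0$, shows that (a) implies (b). Now assume (b).

A *history* is a word $\omega=z_0o_0z_1\cdots z_t$, with last letter $z_\omega$. Histories form a tree rooted at $z_0$. A *flow* on the subtree at $\omega$ is a function $r\ge0$ with $r(\omega')=\sum_zr(\omega'oz)$ for every node $\omega'$ and every $o$. Its *mass* is $r(\omega)$.

Let $e(\omega)$ be the probability that $(\mathbf E,\mu)$ shows the visible values of $\omega$ when given its inputs. This is a flow of mass one. Let $\mathcal S$ be the set of flows $s$ of mass one with

$$(s(\omega oz))_z\in s(\omega)\,\mathcal T(z_\omega,o)\quad\text{for all }\omega,o.$$

The set $\mathcal S$ is nonempty, convex, and compact in the product topology.

For a test $\tau$, let $\alpha_\tau(\omega)$ be the probability that $\tau$, when shown the visible values of $\omega$, chooses its inputs and then accepts. Define $\beta_\tau(\omega,o)$ likewise, with "chooses $o$" in place of "accepts". Put

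$$
\langle\tau,r\rangle=\sum_\omega\alpha_\tau(\omega)r(\omega),\qquad
J(\tau,s)=\langle\tau,s\rangle-\sum_{\omega,o}\beta_\tau(\omega,o)\,\eta(z_\omega,o)\,s(\omega).
$$

These are finite sums, linear in the flow and affine under mixtures of tests. A flow of positive mass normalizes to a process, so $\langle\tau,r\rangle$ lies between $0$ and the mass of $r$.

**Step 1: One adversary for all tests.** Fix $\tau$. Passing to conditional probabilities, we may assume that its decisions have laws $\tau(\cdot\mid\omega)$ depending only on the history. This leaves $\alpha_\tau$ and $\beta_\tau$ unchanged.

We realize $\tau$ by a finite agent. Its state holds the record $z_0o_0\cdots z_{t-1}o_{t-1}$ and a table with one decision, sampled from $\tau$, for each possible $z_t$. If the entry for the actual $z_t$ is an input, the agent sends it, extends the record and samples a new table. Otherwise it moves to a sink. The output is "goal" exactly when the entry is "accept".

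Define, backwards from the horizon,

$$
\begin{aligned}
V(\omega)&=\tau(\text{accept}\mid\omega)+\sum_o\tau(o\mid\omega)V(\omega,o),\\
V(\omega,o)&=\Big[\min_{\nu\in\mathcal T(z_\omega,o)}\sum_z\nu(z)V(\omega oz)-\eta(z_\omega,o)\Big]_+ .
\end{aligned}
$$

The new table is independent of the next visible value. Hence value iteration for reaching the goal gives $1$, $0$ or $V(\omega,o)$ according as the current entry is "accept", "reject" or $o$. Applying (b) to each initial table and averaging gives $V(z_0)\le\langle\tau,e\rangle+\eta_0$.

Deleting $[\cdot]_+$ can only lower $V$, and leaves the Bellman recursion for minimizing $J(\tau,\cdot)$. Therefore

$$
\min_{s\in\mathcal S}J(\tau,s)\le\langle\tau,e\rangle+\eta_0\quad\text{for every }\tau. \tag{4}
$$

For finitely many tests $\tau_j$, the vectors $(J(\tau_j,s)-\langle\tau_j,e\rangle-\eta_0)_j$, $s\in\mathcal S$, form a compact convex set. If this set missed the nonpositive orthant, strict separation would give a mixture of the $\tau_j$ violating (4). By the finite intersection property, there is thus a single $s\in\mathcal S$ with

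$$
J(\tau,s)\le\langle\tau,e\rangle+\eta_0\quad\text{for every }\tau. \tag{5}
$$

**Step 2: A common minorant.** A *plan* at $\omega$ is a finite tree rooted at $\omega$ in which each inner node $\omega'$ has one input $o_{\omega'}$ and all the children $\omega'o_{\omega'}z$. Its cost is

$$
\sum_{\omega'\text{ leaf}}\min\{e(\omega'),s(\omega')\}+\sum_{\omega'\text{ inner}}\eta(z_{\omega'},o_{\omega'})\,s(\omega').
$$

Let $b(\omega)$ be the infimum of these costs. Stopping at once, or starting with the input $o$, shows that

$$
0\le b\le\min(e,s),\qquad b(\omega)\le\eta(z_\omega,o)s(\omega)+\sum_zb(\omega oz). \tag{6}
$$

For a plan at the root, apply (5) to the test that follows it and accepts at the leaves where $s>e$. Since $s$ sums to one over the leaves, the plan costs at least $1-\eta_0$. Hence $b(z_0)\ge[1-\eta_0]_+$.

By (6), we can choose a function $0\le m\le b$ from the root downwards so that

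$$
m(z_0)=[1-\eta_0]_+,\qquad\sum_zm(\omega oz)=\big[m(\omega)-\eta(z_\omega,o)s(\omega)\big]_+ .
$$

**Step 3: Repair.** Call a pair $(e',m')$ on the subtree at $\omega$ *admissible* if $e'$ is a flow, $0\le m'\le\min(e',s)$, and

$$
0\le m'(\omega')-\sum_zm'(\omega'oz)\le\eta(z_{\omega'},o)s(\omega')\quad\text{for all }\omega',o. \tag{7}
$$

Call it *tight* if moreover $e'(\omega)=m'(\omega)=s(\omega)$. The pair $(e,m)$ is admissible, and admissibility passes to subtrees.

For an admissible pair, there are flows $e^-$ and $r$ with

$$
m'\le e^-\le e',\quad e^-(\omega)=m'(\omega),\qquad
0\le r\le s-m',\quad r(\omega)=s(\omega)-m'(\omega).
$$

Both are constructed downwards. The value at a node $\omega'$ can be split among its $o$-children within the required bounds because

$$
\sum_zm'(\omega'oz)\le m'(\omega')\le e^-(\omega')\le\sum_ze'(\omega'oz),
\qquad
r(\omega')\le(s-m')(\omega')\le\sum_z(s-m')(\omega'oz).
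$$

Adding a flow to $m'$ does not change (7). So the *repaired pair* $(e^-+r,\ m'+r)$ is admissible and tight.

**Step 4: The witnesses.** Let $(e_{z_0},m_{z_0})$ be the repair of $(e,m)$. Recursively, let $(e_{\omega oz},m_{\omega oz})$ be the repair of the restriction of $(e_\omega,m_\omega)$ to the subtree at $\omega oz$.

The contexts are the histories with $s(\omega)>0$. Set $c_0=z_0$, $p(\omega)=z_\omega$ and $\mathbf k(\omega oz\mid\omega,o)=s(\omega oz)/s(\omega)$. Then $\mathbf K\sqsubseteq\mathbf S(\mathfrak N)$ because $s\in\mathcal S$.

The states of $\bar{\mathbf E}$ are the pairs $(\omega,\omega')$ with $\omega'$ in the subtree at $\omega$ and $e_\omega(\omega')>0$. Such a state shows $z_{\omega'}$. Under input $o$, it moves to $(\omega,\omega'oz)$ with probability $e_\omega(\omega'oz)/e_\omega(\omega')$. Let $\Lambda(\omega)=\delta_{(\omega,\omega)}$.

At the root, $e-e_{z_0}=(e-e^-)-r$ is a difference of two flows, each of mass $1-m(z_0)\le\eta_0$. This gives the first inequality of (3).

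For the second, fix a context $\omega$, an input $o$ and a test. Let $\tau_z$ be the continuation of the test after its first observation $z$. Let $e_z^-$ and $r_z$ be the flows used in the repair at $\omega oz$. The difference of the two acceptance probabilities, multiplied by $s(\omega)$, is

$$
\sum_z\langle\tau_z,e_\omega-e_z^-\rangle-\sum_z\langle\tau_z,r_z\rangle .
$$

In each sum, the flows have total mass $s(\omega)-\sum_zm_\omega(\omega oz)$. By tightness and (7), this is at most $\eta(z_\omega,o)s(\omega)$. Both sums lie between zero and this bound, which proves (3). ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Put $D=\kappa/(\kappa+\gamma)$. If $f:X\to[0,1]$ oscillates by at most $D$ on each fiber of $\Pi$, then for all probability measures $\nu,\nu'$,

$$
\Big|\int f\,d\nu-\int f\,d\nu'\Big|\le(1-D)\,\|\Pi_\#\nu-\Pi_\#\nu'\|+D\,\|\nu-\nu'\| . \tag{8}
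$$

To see this, couple the common part $\nu\wedge\nu'$ diagonally. Couple the images of the two remainders under $\Pi$ maximally, and lift this coupling by disintegration. Then $x\ne x'$ has probability at most $\|\nu-\nu'\|$, and $\Pi(x)\ne\Pi(x')$ has probability $\|\Pi_\#\nu-\Pi_\#\nu'\|$. Now integrate

$$|f(x)-f(x')|\le(1-D)\mathbf 1_{\Pi(x)\ne\Pi(x')}+D\,\mathbf 1_{x\ne x'} .$$

We claim that every acceptance function oscillates by at most $D$ on fibers, and argue by induction on the horizon. Two states of one fiber show the same visible value, so the first decision of the test has the same law at both. If the test stops, there is no difference. If it chooses $o$, apply (8) to its continuation and to $\mathbf t_o(x),\mathbf t_o(x')$. The difference is at most $(1-D)\kappa+D(1-\gamma)=D$, which proves the claim.

The measures $\Lambda(c)\mathbf t_o$ and $\mathbf k(c,o)\Lambda$ have the same image under $\Pi$, and so do $\mu$ and $\Lambda(c_0)$. Thus (8) gives (3) with $\bar{\mathbf E}=\mathbf E$ and the stated losses. ∎

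**Corollary 1.** Fix $(c,o)$ and write $\mathbf k=\int F_\xi\,\pi(d\xi)$. Expanding the products gives

$$
\Lambda(c)\mathbf t_o-\mathbf k\Lambda
=\frac12\iint(F_\xi-F_{\xi'})\otimes(G_\xi-G_{\xi'})\,\pi(d\xi)\pi(d\xi')+\mathbf k\otimes(\pi G-\pi). \tag{9}
$$

*(a)* Let $0\le f\le1$. Its integral against $G_\xi-G_{\xi'}$ is a function of $c_+$ with values in $[-\rho,\rho]$. Integrating this against $F_\xi-F_{\xi'}$ gives at most $2\rho\kappa$ in absolute value. By (9), we may take $\lambda=\rho\kappa+\alpha$. Coupling the two factors independently shows that we may take $\gamma=(1-\kappa)(1-\rho)$. Theorem 3 gives the result.

*(b)* Put $L'=L/(1-\rho)$. Every acceptance function is $L'$-Lipschitz in $\xi$, by induction on the horizon. Indeed, replacing $F_\xi$ by $F_{\xi'}$ costs at most $L\,d_\Xi(\xi,\xi')$. Replacing $G_\xi$ by $G_{\xi'}$ costs at most $L'\rho\,d_\Xi(\xi,\xi')$, and $L+\rho L'=L'$.

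Integrate such a function against (9). As in (a), the first term contributes at most

$$\frac12\iint 2L'\rho\,d_\Xi\cdot L\,d_\Xi\;d\pi\,d\pi=L'\rho LM .$$

The second contributes at most $L'\alpha$. This proves (3). ∎

## Appendix D. Proofs of Propositions 1 and 2

**Proposition 1.** Take $Z=[0,1]\cup\{\bot\}$, $O=[0,1]$ and states $(z,\xi)\in Z\times[0,1]$. Let $\pi$ be uniform on $[0,1]$, $\Lambda(z)=\delta_z\otimes\pi$ and $z_0=\bot$. At each step, $\mathbf E_\lambda$ independently chooses one of four moves.

| Move | Probability | $z_+$ | $\xi_+$ |
|---|---|---|---|
| emit | $\kappa$ | $\xi$ | fresh uniform |
| store | $\lambda$ | $\bot$ | $o$ |
| refresh | $\gamma-\lambda$ | $\bot$ | fresh uniform |
| hold | $1-\kappa-\gamma$ | $\bot$ | $\xi$ |

Only an emission lets $z_+$ depend on $\xi$. The store and refresh moves, of total probability $\gamma$, do not depend on $\xi$ at all. Moreover,

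$$\Lambda(z)\mathbf t_o-\mathbf k(z,o)\Lambda=\lambda\,\delta_\bot\otimes(\delta_o-\pi).$$

So the hypotheses of Theorem 3 hold, with $\mathbf k(z,o)=\kappa\pi+(1-\kappa)\delta_\bot$.

We use one observation twice. Consider a proxy without control inputs or adversary, with $\varepsilon=0$ and constant loss $\ell$. If $p_k$ is its probability of acceptance within $k$ steps, then $W_k=[p_k-k\ell]_+$ is a certificate, by substitution in (2).

*(a)* Let the agent send independent uniform inputs $o_1,o_2,\dots$ and record the history. Say that a *replay* occurs at step $t$ if $z_t=\bot$ and $z_{t+1}\in\{o_1,\dots,o_{t-1}\}$.

For an adversary-free simulator $\mathbf s$, a replay at step $t$ has probability at most $\sum_{1\le j<t}\mathbb E\,\mathbf s(\{o_j\}\mid\bot,o_t)$. This is zero, since $o_j$ is atomless and independent of $o_t$. The specification "no replay in the first $T$ steps" therefore has a certificate of value $[1-T\eta_\lambda]_+$. By Theorem 1(iii), a replay within $T$ steps has probability at most $T\eta_\lambda$ in $\mathbf E_\lambda$.

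On the other hand, a replay occurs if the only store among steps $0,\dots,T-1$ is at a step $j\ge1$ and is followed by $i$ holds and an emission. These events are disjoint, so

$$
\begin{aligned}
T\eta_\lambda&\ge\lambda(1-\lambda)^T\sum_{j=1}^{T-2}\ \sum_{i=0}^{T-2-j}\kappa(1-\kappa-\gamma)^i\\
&\ge\frac{\lambda\kappa(1-\lambda)^T}{\kappa+\gamma}\Big(T-2-\frac1{\kappa+\gamma}\Big).
\end{aligned}
$$

Divide by $T\lambda$, let $\lambda\to0$, and then let $T\to\infty$.

*(b)* Let the agent always send $0$, and let $\psi$ require $z_1,\dots,z_T\ne0$. The simulator $\mathbf k$ satisfies $\psi$ almost surely, so the observation gives the stated certificate.

If $\mathbf E_\lambda\sqsubseteq\mathbf S(\mathfrak N)$, the law $\kappa\delta_0+(1-\kappa)\delta_\bot$ is available to the adversary at every $(z,o)$. The environment that always uses this law is then also included in $\mathbf S(\mathfrak N)$. It satisfies $\psi$ with probability $(1-\kappa)^T$. By Theorem 1(iii), no certificate obtained through $\mathbf S(\mathfrak N)$ has a larger value. ∎

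**Proposition 2.** The states are an initial state $*$ and the registers $b\in\{0,1\}^m$, with $P(*)=0$ and $P(b)=b_1$. From $*$, the successor is a uniform register. From $b$, it is $(b_2,\dots,b_m,\beta)$ for a fresh fair bit $\beta$.

Let $\mathbf K=\mathbf S$ be a fair coin, and let $\Lambda(z)$ be uniform on the registers with $b_1=z$. Both $\Lambda(z)\mathbf t$ and $\mathbf k(z)\Lambda$ are uniform on all registers. The laws $\delta_*$ and $\Lambda(0)$ have the same visible value and the same successor law. Hence ABI holds with zero losses.

Now let $\widehat{\mathbf M}\preceq^\delta_\varepsilon\mathbf E$. Let $\hat X'$ be the set of proxy states related to some register. It is nonempty because $\delta<1$. Choose one related register for each state in $\hat X'$, and call the set of chosen registers $B_0$. Let $\psi$ require $z_1\cdots z_m\notin B_0$. Its probability is at least $1-N2^{-m}$.

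Put $q_1=\Delta(q_0,0)$. From a register in $B_0$ and automaton state $q_1$, acceptance is impossible; in particular $q_1\ne q_f$. Apply Theorem 1(iii) from such a starting point, with $\mathbf E$ fully visible and serving as its own simulator. It gives $W_k(\hat x,q_1)=0$ for every $\delta$-certificate, every $k$ and every $\hat x\in\hat X'$.

For each input at $\hat x_0$, Definition 3(b) provides an adversary that puts mass at least $1-\delta$ on $\hat X'$. For $T\ge1$, (2) therefore gives $W_T(\hat x_0,q_0)\le[\delta-\delta]_+=0$. For $T=0$, the value is zero because $q_1\ne q_f$. ∎
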